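# On the limits of explicit $T$-optimal designs for polynomial models of degrees $n-2$ and $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $T$-optimal design for discriminating between polynomial regression models of degrees $n-2$ and $n$ on $[-1,1]$ depends on the ratio $b$ of the two highest coefficients. Dette, Melas and Shpilev [*Ann. Statist.* **40** (2012) 188–205] found it in closed form for $|b|\le n\tan^2(\pi/2n)$. We prove that for every $n\ge5$ this range cannot be enlarged. On no interval outside it can the optimal value, an interior support point or a weight be obtained from $b$ by arithmetic operations, radicals, exponentials, integrations and the solution of algebraic equations of degree less than
$$d_n=\frac{n^2}{3}\prod_{\ell\mid 2n,\ \ell\text{ prime}}(1-\ell^{-2}).$$
Equations of degree at most $d_n$ suffice. The proof shows, for $n\ge4$, that the Galois group of the optimal value outside this range is the full symmetric group of degree $d_n$. This value is also the squared least deviation in Zolotarev's first problem. Finally, for each $n\ge5$ and all but finitely many rational $b$ outside the range, none of the numbers above is expressible by radicals.

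## 1. Introduction

An experiment that has to decide between two regression models should be planned with this decision in mind. The standard tool is the $T$-optimality criterion of Atkinson and Fedorov (1975). Dette and Titoff (2009) describe its connection with uniform approximation, Dette, Melas and Shpilev (2013) study robust versions, and Yue, Vandenberghe and Wong (2019) give numerical methods for polynomial models.

Few $T$-optimal designs are known explicitly. Dette, Melas and Shpilev (2012) treated polynomials of degrees $n-2$ and $n$, where the design depends only on the ratio $b$ of the coefficients of $x^{n-1}$ and $x^n$. For
$$|b|\le b_n^*=n\tan^2\Bigl(\frac{\pi}{2n}\Bigr)$$
they obtained trigonometric formulas for all support points and weights. For larger $|b|$ they remarked, without proof, that no explicit solution is available, and they proposed a numerical procedure.

The underlying approximation problem is Zolotarev's first problem. Its classical solution uses elliptic functions whose modulus is defined only implicitly by $b$; see Achiezer (1956) and Carlson and Todd (1983). An algebraic solution was posed as a challenge by Kaltofen (2000). Malyshev (2003) gave equations for $n\le5$, Lazard (2006) and Rack and Vajda (2019a) treated $n\le12$, and Vajda (2020) studied the degrees of these equations by computer algebra for $n\le16$. For $n=5,6,7$ there are radical formulas in an auxiliary parameter [Grasegger and Vo (2017), Rack and Vajda (2019b, 2020)], but this parameter must still be computed from $b$. To our knowledge, the Galois group of the problem has not been determined for general $n$.

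We determine this group and derive a sharp lower bound for the design problem. Let
$$d_n=\frac{n^2}{3}\prod_{\ell\mid 2n}\Bigl(1-\frac1{\ell^2}\Bigr),\qquad\text{so that}\qquad \frac{2n^2}{\pi^2}<d_n\le\frac{n^2}{4},\tag{1.1}$$
where the product runs over primes. For $|b|>b_n^*$ we prove the following.

- If $n\ge4$, the optimal value is an algebraic function of $b$ of degree $d_n$ with Galois group $S_{d_n}$. It is a rational function of $b$ and any single weight or interior support point (Theorem 4.1).
- If $n\ge5$, a formula for any one of these quantities must solve an equation of degree at least $d_n$, even if radicals, elementary functions and integrals may be used freely. The bound is attained (Theorem 4.2).
- If $n\ge5$, radicals also fail at each individual rational $b$, with at most finitely many exceptions (Theorem 5.1).

**Table 1.** *The degrees $d_n$*

| $n$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
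|---|---|---|---|---|---|---|---|---|---|
| $d_n$ | 2 | 4 | 6 | 8 | 12 | 16 | 18 | 24 | 96 |

Galois theory was used to exclude closed forms in optimization by Bajaj (1988), and recently for certain low-degree minimax approximation constants by Filipović et al. (2026). The relation between Zolotarev polynomials, torsion points and plane trees is also known; see Pakovich (1998). Our main step is to show that the nonreal branch points of the problem never coincide. This follows from an injectivity property of Chebotarev's three-point configurations, proved in the Appendix.

## 2. The design problem and the meaning of an explicit solution

A design $\xi$ is a probability measure on $[-1,1]$ with finite support. After the leading coefficient of the larger model is normalized to 1, a $T$-optimal design attains
$$R(b)=\max_\xi\ \min_{\deg P\le n-2}\int\bigl(x^n+bx^{n-1}-P(x)\bigr)^2\,d\xi(x).$$
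Reflection of the interval changes the sign of $b$, so we consider only $b>b_n^*$.

Let $Z=x^n+bx^{n-1}+\cdots$ be the polynomial of least sup-norm on $[-1,1]$ with these two leading coefficients, and let $L$ be its norm. By Theorems 2.1 and 2.2 of Dette and Titoff (2009), $R=L^2$, and $\xi$ is optimal if and only if it is supported on the points where $|Z|=L$ and
$$\int Z(x)x^k\,d\xi(x)=0,\qquad k=0,\dots,n-2.\tag{2.1}$$
For $b>b_n^*$ there are exactly $n$ such points, $-1=t_1<\dots<t_n=1$, and (2.1) determines their weights $\omega_1,\dots,\omega_n$. We call the functions
$$R(b),\qquad t_2(b),\dots,t_{n-1}(b),\qquad \omega_1(b),\dots,\omega_n(b)$$
the *characteristics* of the optimal design.

A function $f$ is called *$k$-explicit* on an open interval $J$ if there are fields
$$\mathbb C(b)=K_0\subset K_1\subset\dots\subset K_r,\qquad K_j=K_{j-1}(u_j),\qquad f\in K_r,$$
of meromorphic functions on a connected complex neighborhood of $J$, where each $u_j$ satisfies one of the following conditions:

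1. $u_j'\in K_{j-1}$;
2. $u_j'/u_j\in K_{j-1}$;
3. $u_j$ is algebraic of degree at most $k$ over $K_{j-1}$.

This is Liouville's notion of representability by quadratures, enlarged by algebraic equations of bounded degree; see Khovanskii (2014). Already for $k=1$ it allows arbitrary constants, radicals of any order, exponentials, logarithms, trigonometric functions and their inverses, and indefinite integrals, nested in any way.

## 3. The extremal polynomials for complex values of $b$

In this section $n\ge3$ and $d=d_n$. We continue $Z$ analytically in $b$ and determine the monodromy group.

For $\operatorname{Im}\tau>0$ let $\Lambda_\tau=\mathbb Z+\tau\mathbb Z$, and let $\theta$ be the odd Jacobi theta function with zero set $\Lambda_\tau$. For $u=r+s\tau\notin\Lambda_\tau$ with real $r,s$, put
$$E(u)=\frac{\theta'(u)}{2\pi i\,\theta(u)}+s.$$
This function, due to Hecke (1927), is odd and periodic. The function $2\pi iE$ is the Weierstrass zeta function minus the real-linear function with the same quasi-periods. Thus $E$ is defined for every lattice, and $E(cu;c\Lambda)=c^{-1}E(u;\Lambda)$. With $q=e^{2\pi i\tau}$, $w=e^{2\pi iu}$ and $0\le s<1$, the product formula for $\theta$ gives
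$$E(u)=s-\frac12-\sum_{k\ge0}\frac{q^kw}{1-q^kw}+\sum_{k\ge1}\frac{q^kw^{-1}}{1-q^kw^{-1}}.\tag{3.1}$$

Consider triples $(\Lambda,a,p)$, where $a\in\mathbb C/\Lambda$ has order $2n$ and $p\ne na$ has order 2. Each triple is homothetic to a *standard* triple $(\Lambda_\tau,1/(2n),\tau/2)$. The homothety classes form the connected modular curve $\mathcal Y$ of the group $\Gamma=\Gamma_1(2n)\cap\Gamma(2)$. Let $\mathcal X$ be its compactification by the cusps.

The group $\Gamma$ has index $24d$ in $SL_2(\mathbb Z)$, does not contain $-I$, and has neither elliptic points nor irregular cusps. Hence a nonzero modular form of weight one has exactly $d$ zeros on $\mathcal X$; see Diamond and Shurman (2005), Chapter 3. By homogeneity and (3.1),
$$e_0=E(a),\quad e_1=E(a+p),\quad e_2=E(a+na),\quad e_3=E(a+p+na)$$
are such forms.

The function $z(u)=E(a+u)+E(a-u)$ is an even elliptic function with simple poles at $\pm a$. Its values $2e_0,\dots,2e_3$ at the half-periods are therefore distinct. Put
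$$D=e_0-e_1,\qquad x=\frac{z-e_0-e_1}{D}.$$
Let $1,-1,\alpha,\beta,\gamma$ be the values of $x$ corresponding to $z=2e_0,2e_1,2e_2,2e_3,0$, and set
$$\Delta(x)=(x^2-1)(x-\alpha)(x-\beta),\qquad h=-\frac{\alpha+\beta}{2}=\frac{e_0+e_1-e_2-e_3}{D}.$$
The torus $\mathbb C/\Lambda$ is the curve $y^2=\Delta(x)$, with the origin above $1$, the point $p$ above $-1$ and the points $\pm a$ above $\infty$. In particular, *the unordered pair $\{\alpha,\beta\}$ determines the point of $\mathcal Y$.*

For a standard triple, $\Phi(u)=(\theta(a+u)/\theta(a-u))^n$ is elliptic and satisfies $\Phi(-u)=1/\Phi(u)$. Consequently
$$\tfrac12(\Phi+\Phi^{-1})=Z(x)/L,\qquad \tfrac12(\Phi-\Phi^{-1})=yQ(x)/L$$
for a suitable sign of $y$. Here $Z$ and $Q$ are monic polynomials of degrees $n$ and $n-2$, and $L=Z(1)\neq0$. Since $d\Phi/\Phi=2\pi i\,nz\,du$, a comparison of residues gives
$$\frac{d\Phi}{\Phi}=\frac{n(x-\gamma)\,dx}{y}.\tag{3.2}$$
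We obtain the Abel–Pell equations
$$Z^2-L^2=\Delta Q^2,\qquad Z'=n(x-\gamma)Q.\tag{3.3}$$
Let $b$ be the coefficient of $x^{n-1}$ in $Z$. By (3.3), the coefficient of $x^{n-3}$ in $Q$ is $b-h$, and
$$b=n(\gamma+h)=-n\,\frac{e_2+e_3}{D}.\tag{3.4}$$

Zolotarev's theorem [Achiezer (1956), Carlson and Todd (1983)] reads as follows in this notation. As $\tau$ runs through the positive imaginary axis, the value of $b$ for the standard triple runs once through $(b_n^*,\infty)$. The corresponding $Z$ and $L$ are those of Section 2, the zeros of $Q$ are $t_2,\dots,t_{n-1}$, and $\alpha,\beta,\gamma<-1$. We call this arc of $\mathcal Y$ the *real branch*.

**Lemma 3.1.**

(a) *The coefficients of $\tilde Z(z)=D^nZ(x)$ and $\tilde Q(z)=D^{n-2}Q(x)$, and the quantity $\tilde L=D^nL$, are homogeneous polynomials in $e_0,\dots,e_3$ over $\mathbb Q$. Hence $L$ and the coefficients of $Z$ and $Q$ lie in $\mathbb Q[\alpha,\beta,\gamma]$.*

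(b) *On the real branch, with $c_1=c_n=1/2$ and $c_i=1$ otherwise,*
$$\omega_i=c_i\,\frac{(t_i-\alpha)(t_i-\beta)}{nh\,(t_i-\gamma)}.\tag{3.5}$$

(c) *We have $db=h\,dL/L$. The critical points of $b$ on $\mathcal Y$ are the zeros of $e_2e_3$, that is, the points where $\gamma\in\{\alpha,\beta\}$. These zeros are simple, and $b$ has ramification index 2 there.*

**Proof.** (a) Let $\tilde\Delta=\prod_j(z-2e_j)$. Differentiating $\tilde\Delta\tilde Z'^2/z^2=n^2(\tilde Z^2-\tilde L^2)$ gives
$$z\tilde\Delta\tilde Z''+\bigl(\tfrac12z\tilde\Delta'-\tilde\Delta\bigr)\tilde Z'-n^2z^3\tilde Z=0.$$
This operator maps $z^k$ to $(k^2-n^2)z^{k+3}$ plus lower terms, so it determines the coefficients of $\tilde Z$ recursively. Moreover, $\tilde Q=\tilde Z'/(nz)$ and $\tilde L=\tilde Z(2e_0)$. The last assertion follows because the numbers $2e_j/D$ are $\pm1-\gamma$, $\alpha-\gamma$ and $\beta-\gamma$.

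(b) Let $V=(x^2-1)Q$. By (2.1), $\omega_iZ(t_i)$ is proportional to $1/V'(t_i)$, so $\omega_i$ is proportional to $Z(t_i)/V'(t_i)$. These numbers are the residues of $Z/V=1+h/x+\cdots$, and their sum is $h$. Now evaluate at $t_i$ the identity
$$2n(x-\gamma)Z=\Delta'Q+2\Delta Q',\tag{3.6}$$
which follows from (3.3).

(c) Let a dot denote the derivative with respect to $\tau$ at fixed $x$, and put $\eta=\dot L/L$. Differentiating $Z^2/L^2-1=\Delta Q^2/L^2$ gives
$$2Z(\dot Z-\eta Z)=Q\,(\dot\Delta Q+2\Delta\dot Q-2\eta\Delta Q).\tag{3.7}$$
The right side is divisible by $V$, and $Z$ is coprime to $V$. Thus $\dot Z-\eta Z=-\eta V$. The coefficient of $x^{n-1}$ in this identity gives $\dot b=h\eta$.

Substitute the identity into (3.7), cancel $Q$, put $x=\alpha$ and use (3.6). The result is
$$n(\alpha-\gamma)\dot\alpha=(\alpha^2-1)\eta,$$
and the same equation holds for $\beta$. The cross-ratio
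$$\lambda=\frac{(\alpha-1)(\beta+1)}{(\alpha+1)(\beta-1)}$$
is a Möbius transform of Legendre's modular function, so $\mu=\dot\lambda/(2\lambda(\beta-\alpha))$ is finite and never zero. Since $\dot\lambda/\lambda=2\dot\alpha/(\alpha^2-1)-2\dot\beta/(\beta^2-1)$, we obtain
$$\dot\alpha=(\alpha^2-1)(\beta-\gamma)\mu,\qquad \dot\beta=(\beta^2-1)(\alpha-\gamma)\mu,\qquad \dot b=nh(\alpha-\gamma)(\beta-\gamma)\mu.$$

Next, $h$ has no zero on $\mathcal Y$. Indeed, $x(u+p)$ is a Möbius function of $x(u)$ that exchanges $1$ with $-1$ and $\alpha$ with $\beta$. If $\beta=-\alpha$, it equals $-x(u)$. Then $a+p=-a$, which is impossible because $2a$ has order $n\ge3$.

Finally, suppose that $\alpha=\gamma$ at some point. There $\dot\beta=\dot b=0$ and $\dot\alpha\ne0$, and (3.4) gives $\dot\alpha-\dot\gamma=\dot\alpha/2\ne0$. The zero of $\alpha-\gamma$ is therefore simple. The case $\beta=\gamma$ is the same. $\square$

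We next examine the cusps. Euler's function is denoted by $\varphi$.

**Lemma 3.2.**

(a) *The function $b$ has degree $d$ on $\mathcal X$ and has a simple pole.*

(b) *At a cusp that is not a pole, $b$ is real, and either $b$ is unramified or its ramification index equals the order of vanishing of $h$.*

(c) *The form $e_2e_3$ has $2d-\varphi(2n)$ zeros on $\mathcal Y$.*

**Proof.** A cusp is reached by letting $\operatorname{Im}\tau\to\infty$ in a triple $(\Lambda_\tau,r+s\tau,p)$, with the coordinates of both points fixed. Two choices give the same cusp exactly when they are related by integer translations of $\tau$ and a change of sign. We distinguish two cases.

*Case 1: $2s\in\mathbb Z$.* Here $v=q^{1/2}$ is a local parameter. The arguments of the four $e_j$ are, in some order, $\rho$, $\rho+\frac12$, $\rho+\frac\tau2$ and $\rho+\frac{1+\tau}2$ with $\rho$ real. For $\zeta=e^{2\pi i\rho}$, the root of unity $\zeta^2$ has order $n\ge3$. By (3.1), the four values are, up to $O(v^2)$,
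$$c=\frac{\zeta+1}{2(\zeta-1)},\qquad c'=\frac{\zeta-1}{2(\zeta+1)},\qquad \varepsilon v,\qquad-\varepsilon v,$$
where $\varepsilon=\zeta^{-1}-\zeta\neq0$. The numbers $c,c'$ are nonzero and purely imaginary, and $c\ne\pm c'$.

If $p=1/2$, then $a$ is not real, because $na\ne p$. Thus $D\to0$ and $e_2+e_3\to c+c'\neq0$, so the cusp is a pole of $b$. Also $e_2e_3\to cc'\ne0$.

If $p\ne1/2$, then, after possibly exchanging $c$ with $c'$ and $\varepsilon$ with $-\varepsilon$,
$$b=\pm n\,\frac{c'-\varepsilon v}{c-\varepsilon v}+O(v^2).$$
So $b$ is real and unramified at the cusp, and $e_2e_3$ has a simple zero there. To count these cusps, normalize $p=\tau/2$. Then $a=\rho$ or $a=\rho+p$, where $\rho$ is real of order $2n$. Up to sign there are $\varphi(2n)$ choices.

*Case 2: $2s\notin\mathbb Z$.* Choose $\sigma\in(0,\frac12)$ congruent to $s$ modulo $\frac12$. Two of the $e_j$, whose arguments differ by $1/2$, tend to $\sigma-\frac12$, and the other two tend to $\sigma$. In particular, $e_2e_3$ does not vanish at the cusp.

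By Lemma 3.1(a) we may pass to the limit in (3.3). With $S=(z-2\sigma)(z-2\sigma+1)$ this gives $(\tilde Z-S\tilde Q)(\tilde Z+S\tilde Q)=\tilde L^2$. The second factor is nonconstant, so $\tilde L=0$, $\tilde Z=S\tilde Q$ and $\tilde Z'/\tilde Z=nz/S$. Hence, at the cusp,
$$\tilde L=0,\qquad \tilde Q=(z-2\sigma)^{2n\sigma-1}(z-2\sigma+1)^{n-2n\sigma-1}.\tag{3.8}$$

If $p=1/2$, then $D\to0$ while $e_2+e_3$ has a nonzero limit, so the cusp is a pole. If $p\neq1/2$, then $D\to\pm\frac12$, the value of $b$ is real, and $L=0$. In this case $dL/L$ has a simple pole, and $db=h\,dL/L$ shows that the ramification index equals the order of $h$.

This proves (b) and (c). We have also seen that $D$, which has no zero on $\mathcal Y$, has no common zero with $e_2+e_3$ at a cusp. So $b$ has exactly $d$ poles, counted with multiplicity.

For $0<k<n$ with $\gcd(k,2n)=1$, let $C_k$ denote the cusp given by $a=k\tau/(2n)$ and $p=1/2$. At $C_1$ the function $v=q^{1/(2n)}$ is a local parameter, and (3.1) gives
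$$e_0,\dots,e_3\in\mathbb Q[[v]],\qquad D=-2v+O(v^2).\tag{3.9}$$
Thus $C_1$ is a simple pole of $b$. $\square$

It remains to separate the critical values. We call four distinct complex numbers $(c;a_1,a_2,a_3)$ *balanced* if all periods of the differential
$$\Omega=\Bigl(\frac{x-c}{(x-a_1)(x-a_2)(x-a_3)}\Bigr)^{1/2}dx$$
on its Riemann surface are purely imaginary. This property is invariant under complex affine maps. It is the condition that arises in Chebotarev's problem of joining $a_1,a_2,a_3$ by a continuum of least capacity; see Kuz'mina (1982). The following lemma is proved in the Appendix.

**Lemma 3.3.** *For a balanced configuration the ratio $\delta=(a_1-a_2)/(a_3-c)$ is not real, and it determines the configuration up to a complex affine map.*

**Theorem 3.1.** *For $n\ge3$, the covering $b:\mathcal X\to\mathbb P^1$ has exactly $2d-\varphi(2n)$ nonreal branch points, and the local monodromy at each of them is a transposition. Its monodromy group is $S_d$.*

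**Proof.** Consider a critical point on $\mathcal Y$, and write $\{\alpha,\beta\}=\{\gamma,a_3\}$. By (3.2), the configuration $(\gamma;1,-1,a_3)$ is balanced. By (3.4), $b=n(\gamma-a_3)/2$, so $\delta=-n/b$. Lemma 3.3 shows that $b$ is not real and determines $\{\alpha,\beta\}$, and hence the critical point. The first assertion now follows from Lemmas 3.1(c) and 3.2.

The monodromy group $G$ is transitive. Let $N$ be the normal subgroup generated by the transpositions in $G$. Its orbits form a system of $d'$ blocks of size $m=d/d'$. Correspondingly, $b$ factors as
$$\mathcal X\longrightarrow\mathcal X'\stackrel{\pi}{\longrightarrow}\mathbb P^1,\qquad\deg\pi=d'.$$
Transpositions act trivially on the set of blocks, so $\pi$ is unramified over nonreal points.

Suppose that $d'>1$. Let $k$ be the number of distinct poles of $\pi$, and let $m_1,\dots,m_j\ge2$ be the indices of its ramification points with finite value. The Riemann–Hurwitz formula gives
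$$\sum_{i=1}^j(m_i-1)\ge d'+k-2,\tag{3.10}$$
and in particular $j\ge1$.

Every point of $\mathcal X$ above one of these $j$ points is a ramification point of $b$ with a finite real value. It is therefore a cusp, and its index equals the order of $h$. Since $h$ is a quotient of forms of weight one, it has at most $d$ zeros. Thus $m\sum_i m_i\le d$, that is, $\sum_i m_i\le d'$.

Together with (3.10) this gives $j+k\le2$, so $k=1$. Then the order of every pole of $b$ is divisible by $d'$, contrary to Lemma 3.2(a). Hence $N$ is transitive. A transitive group generated by transpositions is the full symmetric group. $\square$

## 4. The lower bound for large values of $|b|$

By the preceding proof, $b$ is unramified along the real branch. Functions on $\mathcal X$ may therefore be regarded as meromorphic functions of $b$ near $(b_n^*,\infty)$, and the characteristics are analytic there. Our next result shows that no single characteristic is easier to find than the optimal value.

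**Theorem 4.1.** *Let $n\ge4$, and consider the characteristics on $(b_n^*,\infty)$.*

(a) *The function $R$ is algebraic of degree $d_n$ over $\mathbb Q(b)$. Its minimal polynomial has Galois group $S_{d_n}$ over both $\mathbb Q(b)$ and $\mathbb C(b)$.*

(b) *For every characteristic $f$, the field $\mathbb Q(b,f)$ contains $F=\mathbb Q(b,\alpha,\beta)$, and $F=\mathbb Q(b,R)$.*

**Proof.** The functions $\alpha,\beta$ separate the points of $\mathcal Y$, so they generate the function field of $\mathcal X$. By (3.9), $F$ embeds in $\mathbb Q((v))$, which is linearly disjoint from $\mathbb C$ over $\mathbb Q$. Thus $[F:\mathbb Q(b)]=d$, and the $d$ embeddings of $F$ over $\mathbb Q(b)$ are given by the $d$ sheets of the covering. By Theorem 3.1, the Galois group is $S_d$ over both base fields. Lemma 3.1(a) and (3.4) give $R\in F$. It therefore suffices to prove $F\subset\mathbb Q(b,f)$ for every characteristic $f$.

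We attach to $f$ a monic polynomial $A_f$ over $F$ which has $f$ as a root.

- For $f=R,\omega_1,\omega_n$, it is the linear polynomial with root $f$.
- For an interior support point, it is $Q$.
- For an interior weight, it is the polynomial whose roots are the expressions (3.5) at the $n-2$ zeros of $Q$.

Suppose that $F\not\subset\mathbb Q(b,f)$. Then some automorphism of the algebraic closure fixes $\mathbb Q(b,f)$ but is not the identity on $F$. So the images of $A_f$ under two different embeddings of $F$ have a common root. Since $S_d$ is doubly transitive, this holds for any two embeddings.

Consequently, at any two points of a generic fiber of $b$, the polynomials $A_f$ have a common root. By continuity, the same is true at any two distinct points of an arbitrary fiber, provided the roots have finite limits there. We exhibit two such points without a common root.

*The optimal value and the support points.* Take the fiber over $b=n-2>b_n^*$. It contains a point of the real branch, where $R>0$ and all zeros of $Q$ lie in $(-1,1)$. It also contains the cusp
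$$a=\frac{1+(n-1)\tau}{2n},\qquad p=\frac\tau2.$$
Indeed, here $\sigma=(n-1)/(2n)$, $e_0\to\sigma-\frac12$ and $e_1\to\sigma$, so (3.4) gives $b=n(4\sigma-1)=n-2$. By (3.8), at this cusp $R=0$ and every zero of $Q$ equals $1$ or $-1$.

*The weights.* Take the fiber over $\infty$. In the variable $z$, formula (3.5) becomes
$$c_i\,\frac{(z-2e_2)(z-2e_3)}{n(e_0+e_1-e_2-e_3)\,z}.$$
At $C_k$ this tends to $-c_i(z-k/n)^2/(nz)$. The endpoints $z=2e_0,2e_1$ tend to $k/n-1$, so their weights tend to $1/(2(n-k))$. By (3.8), each interior weight tends to $0$ or $1/(n-k)$, and for $k=1$ all of them tend to $1/(n-1)$.

Now compare $C_1$ with $C_k$, where $k=n-1$ for even $n$ and $k=n-2$ for odd $n$. Since $n\ge4$, we have $k>1$, and the limiting roots of $A_f$ at the two cusps are disjoint. $\square$

**Theorem 4.2.** *Let $n\ge5$, let $f$ be any characteristic, and let $J$ be a nonempty open subinterval of $(b_n^*,\infty)$. Then $f$ is $k$-explicit on $J$ if and only if $k\ge d_n$.*

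**Proof.** Adjoining $R$ to $\mathbb C(b)$ is a step of degree $d$, and it yields $\alpha,\beta,\gamma$ and $Q$. An interior support point is a root of $Q$, which has degree $n-2\le d$. The weights then follow from (3.5). Thus $f$ is $d$-explicit.

For the converse we use the classical argument on algebraic functions and quadratures. Suppose that $f\in K_r$ for a tower as in Section 2 with $k<d$. Every $K_j$ is closed under differentiation. Let $G_j$ be the Galois group over $K_j$ of the polynomial in Theorem 4.1(a). We show by induction that $G_j$ contains the alternating group $A_d$. Note that $d\ge6$, so $A_d$ is simple.

If $u_j$ is transcendental over $K_{j-1}$, then $G_j=G_{j-1}$. If $u_j$ has degree less than $d$, then $G_j\cap A_d$ has index less than $d$ in $A_d$, and so equals $A_d$.

It remains to consider an algebraic element $u=u_j$, of arbitrary degree $m$, that satisfies condition 1 or 2. Under condition 1, $\operatorname{Tr}(u)-mu$ has derivative zero, so $u\in K_{j-1}$. Under condition 2, $u^m/\operatorname{Norm}(u)$ has derivative zero, so $u^m\in K_{j-1}$ and the extension is cyclic. Then $G_j$ contains the commutator subgroup of $G_{j-1}$, which is $A_d$.

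The polynomial is therefore irreducible over $K_r$. But its root $R$ lies in $\mathbb Q(b,f)\subset K_r$, a contradiction. $\square$

The restriction $n\ge5$ is necessary. For $n=3,4$ the field $F$ has degree 2 or 4 and $\deg Q\le2$, so all characteristics are expressible by radicals.

**Example 4.1.** Consider a cubic against a quintic model, the case computed numerically by Dette, Melas and Shpilev (2012). Here $b_5^*\approx0.528$ and $d_5=6$. For $0<b\le b_5^*$ the support points are affine functions of $b$ and the weights are constant. For $b>b_5^*$ the optimal value satisfies a sextic equation with group $S_6$. None of the three interior support points and none of the five weights has a formula in elementary functions and integrals on any subinterval, even if roots of arbitrary quintic equations are admitted.

For $n=6$ and $n=7$, the values $d_6=8$ and $d_7=12$ agree with the degrees of the equations found by computer algebra, for particular values of $b$, in Rack and Vajda (2019b, Example 3) and Rack and Vajda (2020, Example 5).

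## 5. Concluding remarks and rational values of $b$

Theorem 4.2 concerns formulas that hold on an interval. An experimenter, however, specifies a single value of $b$, and one might hope that many individual values admit a simple answer. For rational $b$ with $0<|b|\le b_n^*$, the whole design lies in a cyclotomic field and is expressible by radicals. Above the critical value this happens at most finitely often.

**Theorem 5.1.** *Let $n\ge5$. For all but finitely many rational numbers $b_0>b_n^*$, the number $R(b_0)$ has degree $d_n$ and Galois group $S_{d_n}$ over $\mathbb Q$, and no characteristic has a value at $b_0$ that is expressible by radicals.*

**Proof.** By Theorem 4.1(b), $R(b_0)\in\mathbb Q(f(b_0))$ for every characteristic $f$ and all but finitely many rational $b_0$. It is therefore enough to prove the statement on the Galois group.

We use the standard reduction to rational points; see Serre (1992), Chapter 3. Let $M$ be the Galois closure of $F/\mathbb Q(b)$. For a maximal subgroup $H$ of $S_d$, let $\mathcal X_H$ be the curve with function field $M^H$. It is geometrically irreducible by Theorem 4.1(a). Apart from finitely many $b_0$, the specialized group can be smaller than $S_d$ only if some $\mathcal X_H$ has a rational point above $b_0$. We show that each $\mathcal X_H(\mathbb Q)$ is finite.

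If $H$ fixes a letter, then $\mathcal X_H$ is the model of $\mathcal X$ with function field $F$. A rational point that is not a cusp gives rational $\alpha,\beta$. On the elliptic curve $y^2=\Delta(x)$ with origin $(1,0)$, the point $p=(-1,0)$ and the point $a$ at infinity are then rational. They generate $\mathbb Z/2\times\mathbb Z/2n$. By the theorem of Mazur (1977), no elliptic curve over $\mathbb Q$ has such a group of rational points when $n\ge5$.

Now suppose that $H$ fixes no letter. The transpositions in $H$ generate a product of symmetric groups on the classes of a partition, and $H$ preserves this partition. Every class has at most $d-2$ elements, so at least $2(d-2)$ transpositions lie outside $H$. A transposition therefore moves at least the fraction $4(d-2)/(d(d-1))$ of the $\nu=[S_d:H]$ cosets.

For $n\ge5$ we have $\varphi(2n)\ge4$ and
$$\frac{d}{\varphi(2n)}=\frac n6\prod_{\ell\mid2n}\Bigl(1+\frac1\ell\Bigr)\ge\frac32.$$
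Hence Theorem 3.1 provides $2d-\varphi(2n)\ge d+2$ branch points whose monodromy is a transposition. The genus $g$ of $\mathcal X_H$ thus satisfies
$$2g-2\ge-2\nu+(d+2)\,\frac{2(d-2)}{d(d-1)}\,\nu=\frac{2\nu(d-4)}{d(d-1)}>0.$$
By Faltings (1983), a curve of genus at least two has finitely many rational points. $\square$

The proof does not identify the exceptional values of $b_0$, and we do not know whether any exist. We have also not determined the exact degree of an individual interior support point or weight. By Theorem 4.1 and (3.5), it is a multiple of $d_n$ not exceeding $(n-2)d_n$.

Our results are compatible with parametric descriptions of the design, such as (3.5) combined with Zolotarev's formulas. They show that, for $n\ge5$, the parameter cannot be eliminated in favor of $b$ by the operations of Section 2 with $k<d_n$. They place no restriction on numerical computation.

## Appendix: Proof of Lemma 3.3

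Let $(c;a_1,a_2,a_3)$ be balanced, and assume $c=0$. The function $G=\operatorname{Re}\int_0\Omega$ is single-valued on the Riemann surface and changes sign when the sheets are exchanged. It therefore vanishes at all four branch points.

The function $g=|G|$ is continuous in the plane, harmonic outside its zero set $K$, and tends to infinity with $|x|$. Three arcs of $K$ meet at $0$, one arc ends at each $a_j$, and elsewhere $K$ is a smooth curve. By the maximum principle, $K$ contains no closed curve. Hence $K$ consists of three arcs $K_j$, which join $0$ to $a_j$ and meet only at $0$.

We will repeatedly use the following fact. Along the real axis, away from the branch points, the derivative of a branch of $G$ vanishes exactly where $(\Omega/dx)^2$ is negative.

*Step 1: The position of the points.* The four points are not collinear. If they were all real, $G$ would be strictly monotone between the two middle ones.

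Suppose that the open segment from $0$ to $a_3$ contains neither $a_1$ nor $a_2$. Normalize $a_3=1$, and put $P(x)=(x-a_1)(x-a_2)$. Since $G(0)=G(1)=0$,
$$\operatorname{Im}\int_0^1\Bigl(\frac{x}{1-x}\Bigr)^{1/2}P(x)^{-1/2}\,dx=0.\tag{A.1}$$
Thus $P(x_0)>0$ for some $x_0\in(0,1)$. Equivalently,
$$a_2-x_0=u\,(\bar a_1-x_0)\qquad\text{for some }u>0.\tag{A.2}$$
If one of $a_1,a_2$ were real, both would be, which we have excluded. So they lie on opposite sides of the real axis.

On any line through $0$ that contains some $a_j$, this argument applies to the one nearest to $0$. It follows that each line $\mathbb Ra_j$ strictly separates the other two points. Hence $0$ lies inside the triangle $a_1a_2a_3$, and
$$a_2=-ua_1-va_3,\qquad u,v>0.$$
A comparison of imaginary parts shows that $u$ is the number in (A.2). The real part of (A.2) gives
$$2u\operatorname{Re}a_1=x_0(u-1)-v.$$
If the angle between $a_1$ and $a_3$ were at most $\pi/2$, this would imply $u>v$. Exchanging the roles of $a_1$ and $a_3$ would give $v>u$. Therefore *any two of the vectors $a_j$ form an obtuse angle.*

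From now on $a_3=1$. We have shown that $\delta=a_1-a_2$ is not real. Exchanging $a_1$ and $a_2$ if necessary, we assume $\operatorname{Im}\delta>0$. Then $a_1$ lies in the open second quadrant and $a_2$ in the open third quadrant. Let $\mathcal S$ be the set of all pairs $(a_1,a_2)$ obtained in this way. We must show that $\delta$ is injective on $\mathcal S$.

*Step 2: The position of the arcs.* For real $x$, the arguments of $x-a_1$ and $x-a_2$ lie in $(-\pi,0)$ and $(0,\pi)$, so $P(x)$ is never negative. Hence $G$ is strictly monotone on $(-\infty,0)$ and on $(1,\infty)$, and $K$ meets neither ray.

The function $\operatorname{Im}P(x)$ is affine in the real variable $x$. If it vanishes identically, then $K_3=[0,1]$. Otherwise $G$ has at most one stationary point in $(0,1)$, and by Rolle's theorem it has no zero there. In both cases $K_1$ and $K_2$ meet the real axis only at $0$. By symmetry of the indices,
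$$K_i\cap\mathbb Ra_j=\{0\}\qquad(i\ne j).\tag{A.3}$$

Next use, for a moment, coordinates in which $a_1,a_2$ are real. Then $c$ and $a_3$ lie in the same open half-plane. For real $x$, the ratio $(x-c)/(x-a_3)$ is never negative and is positive at no more than one point. So $G$ has no stationary point outside the segment from $a_1$ to $a_2$, and at most one inside it. As before, $K$ meets this line only at $a_1,a_2$. The same holds for the other two sides. Thus, apart from its three endpoints, *$K$ lies inside the triangle.*

*Step 3: The map $\delta$ is a local homeomorphism.* Consider any triple $a_1,a_2,a_3$ whose triangle contains $0$ in its interior. The rays through $-a_1,-a_2,-a_3$ divide the plane into three sectors, each containing one $a_j$. Join $0$ to $a_j$ by a simple arc in its sector. Outside these arcs take the branch of $\Omega$ that behaves like $dx/x$ at infinity, and put
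$$M_j=\frac1{2i}\oint\Omega,$$
where the integral runs positively along both sides of the $j$th arc.

The functions $M_j$ do not depend on the choice of the arcs. They are holomorphic and homogeneous of degree zero in $(a_1,a_2,a_3)$, and $M_1+M_2+M_3=\pi$. The periods of $\Omega$ are generated by $2iM_1$, $2iM_2$ and $2\pi i$. So the configuration is balanced if and only if
$$\operatorname{Im}M_1=\operatorname{Im}M_2=0.\tag{A.4}$$

At a point of $\mathcal S$ we may use the arcs $K_j$, by (A.3). Then $\operatorname{Re}\Omega=dg$ outside $K$, and $\Omega=i|\Omega|$ along both sides of $K$. Writing $\partial_k=\partial/\partial a_k$, we obtain
$$2\,\partial_kM_j=\int_{K_j}\frac{|\Omega|}{x-a_k}\qquad(k\ne j).$$
Put $N_j=2(\partial_1+\partial_2)M_j$, so that $N_1+N_2+N_3=0$. The last formula and Euler's relation $\sum_ka_k\partial_kM_1=0$ give
$$a_1N_1=\int_{K_1}\Bigl(\frac{a_1-a_2}{x-a_2}+\frac1{1-x}\Bigr)|\Omega|,\qquad a_1N_3=\int_{K_3}\Bigl(\frac{a_1}{x-a_1}+\frac{a_1}{x-a_2}\Bigr)|\Omega|.$$

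All four fractions have positive imaginary part in the interior of the respective arcs. For the first, $x$ lies inside the positively oriented triangle $1,a_1,a_2$. For the second, $\operatorname{Im}x>0$ on $K_1$. For the last two, (A.3) gives $\operatorname{Im}(x/a_1)<0$ on $K_3$, while $\operatorname{Im}(a_2/a_1)>0$. Together with the mirror image of this argument, we obtain
$$\operatorname{Im}(a_1N_1)>0,\quad\operatorname{Im}(a_1N_3)>0,\quad\operatorname{Im}(a_2N_2)<0,\quad\operatorname{Im}(a_2N_3)<0.\tag{A.5}$$

If $N_1,N_2$ were linearly dependent over $\mathbb R$, all three $N_j$ would lie on one line through the origin. By (A.5), both $N_1$ and $N_2$ would then be positive multiples of $N_3\neq0$, although the three sum to zero.

So $N_1,N_2$ are independent over $\mathbb R$. This says that the Jacobian of (A.4) with respect to $a_2$, at fixed $\delta$, is nonsingular. By the implicit function theorem, $\delta$ is a local homeomorphism from $\mathcal S$ to the upper half-plane.

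*Step 4: The map $\delta$ is proper.* Take a sequence in $\mathcal S$ along which $\delta$ converges to a point $\delta_0$ of the upper half-plane. The angle between $a_1$ and $a_2$ is obtuse, so $|a_1|,|a_2|\le|\delta|$. We may therefore assume that $(a_1,a_2)$ converges. The two limits are distinct and have nonpositive real parts.

Since $|P(x)|\ge x^2$ on $(0,1)$, equation (A.1) passes to the limit by dominated convergence. If the limit of $a_1$ were $0$, the limit of $P$ would be $x(x+\delta_0)$. This has positive imaginary part on $(0,1)$, contrary to (A.1). Similarly, the limit of $a_2$ is not $0$. The limiting configuration thus consists of four distinct points. It is balanced by continuity of the periods, and so it belongs to $\mathcal S$.

*Step 5: There is only one sheet.* By Steps 3 and 4, all fibers of $\delta$ over the upper half-plane have the same finite number of points. Consider the fiber over $\delta=i$. There $\operatorname{Re}a_1=\operatorname{Re}a_2<0$, so (A.2) forces $u=1$. Hence
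$$a_1=-t+\tfrac i2,\qquad a_2=-t-\tfrac i2,\qquad t>0.$$
On this family $M_2=\overline{M_1}$. The balanced members are therefore the zeros of the smooth function $\psi(t)=\operatorname{Im}M_1$ on $(0,\infty)$.

At such a zero, $N_2=\overline{N_1}$ and $N_3=-2\operatorname{Re}N_1$. The second inequality in (A.5) gives $\operatorname{Re}N_1<0$. The first reads $\frac12\operatorname{Re}N_1-t\operatorname{Im}N_1>0$, and so $\operatorname{Im}N_1<0$. Thus $\psi'(t)=-\frac12\operatorname{Im}N_1>0$ at every zero of $\psi$, and $\psi$ has at most one zero. Consequently $\delta$ is injective on $\mathcal S$. $\square$
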